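\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\mvpv}{\texttt{MVP-V}}

\title{Variance-Dependent Regret in Reinforcement Learning:\\
A Short Proof, One Episode at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
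We revisit the variance-dependent regret bound of \citet{zzd23} for tabular Markov decision processes (MDPs).
Their main theorem shows that one algorithm, \mvpv, is minimax optimal up to logarithms on stochastic and on deterministic MDPs.
We give a short proof of this theorem, with the same algorithm, hypotheses and logarithmic factors.
A quadratic potential cancels all auxiliary variances within one Bellman step, and a clipping lemma turns this into a bound on the regret of one episode.
What remains is to sum random variables in $[0,1]$, indexed by episodes.
The only result quoted without proof is Bernstein's inequality for i.i.d.\ samples.
\end{abstract}

\section{Introduction}

Consider a learner that plays $K$ episodes of length $H$ in an unknown time-homogeneous MDP with $S$ states, $A$ actions and total reward at most $1$ per episode.
Up to logarithms, the minimax regret for large $K$ is $\sqrt{SAK}$, and it drops to $SA$ for deterministic MDPs.
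\citet{zzd23} proved that their algorithm \mvpv\ attains both rates without being told which case it faces.
Its regret is
\[
\wt O\Big(\sqrt{\min\{\Var_K^\Sigma,\Var^\star K\}\,SA}+\Gamma SA\Big),
\]
where $\Var_K^\Sigma$ and $\Var^\star$ are two measures of variance and $\Gamma$ is the largest number of successors of a state-action pair.

The difficulty is to lose neither a power of $H$ nor an additive $\sqrt K$.
The original proof works with sums over all $KH$ steps.
It splits the regret into three such sums, whose fluctuations involve further sums of variances.
These are bounded in terms of each other by martingale inequalities, and the resulting system is then solved.
Several steps are imported from \citet{zjd21}.
We show that this system of inequalities can be avoided altogether.

\subsection{Contributions}

$\bullet$\quad First, we give a self-contained proof of the main, model-based theorem of \citet{zzd23}, with explicit constants (Theorem~\ref{thm:main}).
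Table~\ref{tab:compare} lists the parts of the original argument that disappear.

\noindent$\bullet$\quad Second, we obtain both variance bounds from a single inequality for one episode (Lemma~\ref{lem:episode}).
This inequality is deterministic: it holds whenever the current empirical model is accurate.

\subsection{Technical Overview}

\paragraph{Cancel the variances before summing.}
Let $V$ be the optimistic value function and $\pi$ its greedy policy.
The Bellman error of $V$ involves the standard deviations of the gaps $\Delta=V-V^\star$ and $D=V-V^\pi$.
In one step, the expected square of each gap gains the variance of that gap.
So in the potential $D+D^2+\Delta^2$, both unwanted terms are removed by completing a square.

\paragraph{Clip the whole episode.}
One episode can visit a rarely seen pair $H$ times, so the sum of its confidence widths can be huge.
We show that a potential in $[0,1]$ is controlled by this sum \emph{clipped at $1$}.
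After clipping, the inverse visit counts can be summed directly, and concentration across episodes concerns only variables in $[0,1]$.
This one step replaces both the cutting of episodes at update times and the truncation of total variances.

\subsection{Paper Overview}
Section~\ref{sec:rel} discusses earlier work.
Sections~\ref{sec:pre} and~\ref{sec:var} fix the setting, and Section~\ref{sec:res} states the algorithm and the theorem.
The complete proof consists of Appendices~\ref{app:tech} and~\ref{app:proofs}.

\section{Related Works}\label{sec:rel}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.27\linewidth}|p{0.35\linewidth}|p{0.28\linewidth}|}
\hline
\textbf{Task} & \textbf{\citet{zzd23}} & \textbf{This work}\\
\hline\hline
Optimism & Imported monotonicity lemma & Triangle inequality\\
\hline
Noise within episodes & Repeated Freedman-type bounds & No tail bound needed\\
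\hline
Variances of value gaps & Coupled self-bounding inequalities & Completing a square\\
\hline
Outdated visit counts & Episodes cut at the first update & Lemma~\ref{lem:clip}\\
\hline
Passing to $\Var^\star K$ & Tail bound, truncation, concentration & Cauchy--Schwarz\\
\hline
Further steps taken from \citet{zjd21} & Lemmas 7 and 8, Equation (39), parts of Appendix C.1 & None\\
\hline
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}, task by task.}
\label{tab:compare}
\end{table}

\paragraph{Variance-dependent results.}
\mvpv\ is a variant of \texttt{MVP} \citep{zjd21}, and its guarantee sharpens that of \citet{zb19}.
Later variance-dependent bounds cover time-inhomogeneous MDPs \citep{zcld24}, suboptimality gaps \citep{czzfd25} and infinite horizons \citep{zzc26}.
\citet{wzls24} give a simple horizon-free, second-order analysis of maximum likelihood methods, with a bound that pays for the complexity of the model class.
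These results do not contain Theorem~\ref{thm:main}, and we know of no earlier proof of it besides the original.

\paragraph{Other analyses of minimax regret.}
The analysis closest to ours is that of \citet{lo25}.
They prove a variance-independent bound for a different algorithm, whose bonus is proportional to the inverse visit count.
The idea of cancelling variances against squared value gaps inside a backward induction is theirs, and they also bound regret by a clipped recursion of bonuses.
The same squares are telescoped along trajectories by \citet{zjd21} and \citet{zzd23}.
A clipped Bellman recursion has also been used for contextual MDPs \citep{cmdp26}.
Other recent papers design new algorithms to remove logarithmic factors from the worst-case bound \citep{zzfd26,zbzc26}, which is not our aim.

\paragraph{Borrowed tools.}
Proving optimism through the triangle inequality for standard deviations follows \citet{zb19} and \citet{dlwb19}.
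The coordinatewise estimate that produces $\Gamma$ follows \citet{zzd23}.
Our counting bound is a diagonal form of the elliptical potential lemma \citep{aps11}.
Lemma~\ref{lem:mart} is standard, and Lemma~\ref{lem:acc} is in the spirit of \citet{mp09}.
We prove each of these in the form we need.
Our contribution is to combine a potential containing both squared gaps with clipping at the level of trajectories.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$.
For a distribution $p$ and a function $f$, write $pf$ for the mean of $f$ and $\sigma(p,f)=\sqrt{pf^2-(pf)^2}$ for its standard deviation.
The map $\sigma(p,\cdot)$ is a seminorm, and $\sigma(p,f)^2\le pf$ if $0\le f\le1$.
The symbol $\wt O$ suppresses powers of $\ln(HSAK/\delta)$.

\paragraph{Finite-horizon MDPs.}
The state and action spaces are $\cS$ and $\cA$, of sizes $S$ and $A$.
A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$, $h\in[H]$.
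We work under the two conditions of \citet{zzd23}.

\begin{condition}\label{con:bounded}
Rewards are nonnegative.
From any initial state and under any policy, the $H$ rewards of an episode sum to at most $1$ almost surely.
\end{condition}

\begin{condition}\label{con:homog}
At every step, taking action $a$ in state $s$ yields a reward from a distribution $R_{s,a}$ on $[0,1]$ and a next state from a distribution $P_{s,a}$.
Neither depends on the step.
\end{condition}

Let $r(s,a)$ and $\sigma_R(s,a)$ be the mean and standard deviation of $R_{s,a}$.
Let $\Gamma$ be the largest support size among the $P_{s,a}$.

\paragraph{Value functions and $Q$-functions.}
Starting from $V^\pi_{H+1}=V^\star_{H+1}=0$, set
\begin{gather*}
V_h^\pi(s)=r(s,\pi_h(s))+P_{s,\pi_h(s)}V^\pi_{h+1},\\
Q_h^\star(s,a)=r(s,a)+P_{s,a}V^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).
\end{gather*}
The two conditions give $0\le V_h^\pi\le V_h^\star\le V_1^\star\le1$.

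\paragraph{Performance measure.}
Episode $k$ starts at a state $s_1^k$, which may depend on the past.
The learner follows a policy $\pi^k$ and visits the pairs $(s_h^k,a_h^k)_{h\in[H]}$.
Its regret is
\[
\Regret(K)=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\section{Variance Quantities for MDPs}\label{sec:var}

Both quantities below are those of \citet{zzd23}.
The first is random and follows the learner's trajectories.
The second depends only on the MDP.

\begin{definition}
The total multi-step conditional variance is
\[
\Var_K^\Sigma=\sum_{k=1}^K\sum_{h=1}^H\Big(\sigma_R(s_h^k,a_h^k)^2+\sigma(P_{s_h^k,a_h^k},V^\star_{h+1})^2\Big).
\]
\end{definition}

\begin{definition}
The maximum policy-value variance is $\Var^\star=\max_{\pi,s}\Var_1^\pi(s)$, where
\[
\Var_1^\pi(s)=\E_\pi\bigg[\sum_{h=1}^H\Big(\sigma_R(s_h,a_h)^2+\sigma(P_{s_h,a_h},V^\pi_{h+1})^2\Big)\,\bigg|\,s_1=s\bigg].
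\]
\end{definition}

\section{Results of the Model-Based Algorithm}\label{sec:res}

\paragraph{Algorithm description.}
\mvpv\ has one parameter $\iota$.
Let $N^k(s,a)$ count the visits to $(s,a)$ before episode $k$.
Let $\cL$ consist of those numbers $1,2,4,\dots$ that are at most $KH/2$.
Let $n^k(s,a)$ be the largest element of $\cL\cup\{0\}$ not exceeding $N^k(s,a)$.
The first $n^k(s,a)$ samples of $(s,a)$ give an empirical transition distribution $\wh P^k_{s,a}$ and an empirical reward distribution $\wh R^k_{s,a}$, the latter with mean $\wh r^k(s,a)$ and standard deviation $\wh\sigma_R^k(s,a)$.
All estimates are zero when $n^k(s,a)=0$.
Put
\[
\eps^k(s,a)=\sqrt{\iota/\max\{n^k(s,a),1\}}.
\]
Starting from $V^k_{H+1}=0$, and with the arguments $(s,a)$ omitted on the right, define
\begin{align*}
b_h^k(s,a)&=4\eps^k\,\sigma(\wh P^k,V^k_{h+1})+2\eps^k\,\wh\sigma^k_R+21(\eps^k)^2,\\
Q_h^k(s,a)&=\min\big\{1,\ \wh r^k+\wh P^kV^k_{h+1}+b_h^k\big\},
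\end{align*}
and $V_h^k(s)=\max_aQ_h^k(s,a)$.
The policy $\pi^k$ is greedy for $Q^k$.
The original pseudocode recomputes $Q^k$ only after some $n^k(s,a)$ has changed, which produces the same values.

\begin{theorem}[Main theorem of \citealp{zzd23}, with explicit constants]\label{thm:main}
Suppose Conditions~\ref{con:bounded} and~\ref{con:homog} hold.
Let $\delta\in(0,1)$ and $\iota\ge2\ln(30H^2S^2AK/\delta)$.
Then, with probability at least $1-\delta$, \mvpv\ satisfies
\[
\Regret(K)\le360\,\iota\sqrt{\min\{\Var_K^\Sigma,\Var^\star K\}\,SA}+24000\,\Gamma SA\,\iota^2 .
\]
The same holds with $\Var^\star K$ replaced by $\sum_k\Var_1^{\pi^k}(s_1^k)$.
\end{theorem}

The original choice $\iota=99(\ln(3000^2H^5S^7A^5K^5/\delta^2)+1)$ is admissible, so the original statement follows.
The powers of $\iota$ are the ones obtained in the original proof.

\paragraph{Proof sketch.}
Appendix~\ref{app:proofs} has the details.
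Let $u_k$ be the sum of the inverse visit counts along episode $k$.
Let $Z_k$ be the sum, along that episode, of the smaller of the two one-step variances in Section~\ref{sec:var}.
The potential and the clipping lemma show that the regret of episode $k$ is at most a constant times the conditional expectation of
\[
\min\big\{1,\ \sqrt{\iota u_kZ_k}+\Gamma\iota u_k\big\}.
\]
On every run, $\sum_k\min\{1,u_k\}\le SA\iota$.
Applying Cauchy--Schwarz to the realized values gives $\Var_K^\Sigma$.
Applying it to the conditional expectations gives $\Var^\star K$.

\paragraph{Corollaries.}
We recover both consequences drawn by \citet{zzd23}.
Here $\iota$ is taken of logarithmic size.

\begin{corollary}
If, in addition, rewards and transitions are deterministic, then $\Regret(K)\le\wt O(SA)$ with probability at least $1-\delta$.
\end{corollary}

Indeed, in that case both variances vanish and $\Gamma=1$.

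\begin{corollary}
For a time-inhomogeneous MDP with each reward in $[0,1]$, \mvpv\ run on the rescaled MDP with time-indexed states has, with probability at least $1-\delta$, regret
\[
\wt O\Big(\sqrt{\min\{\Var_K^\Sigma,\Var^\star K\}\,HSA}+H^2\Gamma SA\Big).
\]
\end{corollary}

Here the variances are defined using the reward and transition distributions of each step.
To prove this, divide the rewards by $H$, and use the states $(s,h)$ together with one absorbing state of reward zero.
Regret is divided by $H$ and variances by $H^2$.
Now apply the last sentence of Theorem~\ref{thm:main}.

\section{Conclusion}

The regret bound of \mvpv\ follows from a one-step inequality for a bounded potential, clipped and summed over episodes.
The proof uses Condition~\ref{con:bounded} only through $0\le V_h^\pi\le V_h^\star\le1$, and the doubling schedule only through inequality~\eqref{eq:stale} below.
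It therefore also covers bounded optimal values, as in \citet{lo25}, and the variant that refreshes its model after every episode.
The separate model-free theorem and the lower bounds of \citet{zzd23} are outside the scope of this paper.

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{aps11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.

\bibitem[arXiv:2612.39355(2026)]{cmdp26}
Towards minimax optimal regret bounds for stochastic contextual MDPs.
arXiv:2612.39355, 2026.

\bibitem[Chen et~al.(2025)]{czzfd25}
S.~Chen, R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du.
Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

\bibitem[Dann et~al.(2019)]{dlwb19}
C.~Dann, L.~Li, W.~Wei, and E.~Brunskill.
Policy certificates: Towards accountable reinforcement learning. \emph{ICML}, 2019.

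\bibitem[Lee and Oh(2025)]{lo25}
H.~Lee and M.-h. Oh.
Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Maurer and Pontil(2009)]{mp09}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.

\bibitem[Wang et~al.(2024)]{wzls24}
Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun.
Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

\bibitem[Zamir et~al.(2026a)]{zzc26}
G.~Zamir, M.~Zurek, and Y.~Chen.
Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

\bibitem[Zamir et~al.(2026b)]{zbzc26}
G.~Zamir, V.~Boone, M.~Zurek, and Y.~Chen.
Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

\bibitem[Zanette and Brunskill(2019)]{zb19}
A.~Zanette and E.~Brunskill.
Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. \emph{ICML}, 2019.

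\bibitem[Zhang et~al.(2021)]{zjd21}
Z.~Zhang, X.~Ji, and S.~S. Du.
Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.

\bibitem[Zhang et~al.(2024)]{zcld24}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du.
Settling the sample complexity of online reinforcement learning. \emph{COLT}, 2024.

\bibitem[Zhou et~al.(2023)]{zzd23}
R.~Zhou, Z.~Zhang, and S.~S. Du.
Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. \emph{ICML}, 2023. arXiv:2301.13446.

\bibitem[Zhou et~al.(2026)]{zzfd26}
R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du.
Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
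Let $q$ be the empirical distribution of $n$ i.i.d.\ samples from $p$.
Let $w$ be a fixed function with $|w-pw|\le1$, and let $\eps=\sqrt{\iota/n}$.
With probability at least $1-2e^{-\iota/2}$,
\[
|(q-p)w|\le\eps\,\sigma(p,w)+\eps^2 .
\]
\end{lemma}

This is the classical tail bound $2\exp(-nt^2/(2\sigma^2+2t/3))$ with $\sigma=\sigma(p,w)$ and $t=\eps\sigma+\eps^2$, for which $t^2\ge\eps^2(\sigma^2+t)$.

Let $f$ take values in $[0,1]$, and put $g=f-pf$.
Call a distribution $q$ an \emph{$\eps$-accurate} estimate of $p$ on $f$ if
\[
|(q-p)g|\le\eps\,\sigma(p,f)+\eps^2
\quad\text{and}\quad
|(q-p)g^2|\le\eps\,\sigma(p,f)+\eps^2 .
\]

\begin{lemma}\label{lem:acc}
If $q$ is an $\eps$-accurate estimate of $p$ on $f$, then for every $\lambda\ge0$,
\begin{align}
pf&\le qf+\eps\,\sigma(q,f)+4\eps^2,\label{eq:low}\\
(q-p)f+\lambda\eps\,\sigma(q,f)&\le(1+\lambda)\big(\eps\,\sigma(p,f)+\eps^2\big).\label{eq:up}
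\end{align}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(p,f)$ and $\wh\sigma=\sigma(q,f)$.
We have $pg=0$, $pg^2=\sigma^2$, $\wh\sigma^2=qg^2-(qg)^2$ and $(qg)^2\le|qg|$.
Hence
\[
(\sigma-\eps)^2-3\eps^2=\sigma^2-2(\eps\sigma+\eps^2)\le\wh\sigma^2\le\sigma^2+\eps\sigma+\eps^2 ,
\]
so $\sigma\le\wh\sigma+3\eps$ and $\wh\sigma\le\sigma+\eps$.
Combine each of these with $|(q-p)f|=|(q-p)g|\le\eps\sigma+\eps^2$.
\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Let $s_1,\dots,s_{H+1}$ be a Markov chain on $\cS$ with $s_1$ fixed.
Suppose $\Phi_h:\cS\to[0,1]$ and $c_h:\cS\to[0,\infty)$ satisfy $\Phi_{H+1}=0$ and
\[
\Phi_h(s_h)\le c_h(s_h)+\E[\Phi_{h+1}(s_{h+1})\mid s_h]\qquad(h\in[H]).
\]
Then $\Phi_1(s_1)\le2\,\E\min\{1,C\}$, where $C=\sum_{h=1}^Hc_h(s_h)$.
\end{lemma}

\begin{proof}
Let $\Psi_h=2-\Phi_h(s_h)$.
Since $\Psi_h\ge1$,
\[
\E[\Psi_{h+1}\mid s_1,\dots,s_h]\le\Psi_h+c_h(s_h)\le e^{c_h(s_h)}\Psi_h .
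\]
Iterating gives $\Psi_1\ge\E[e^{-C}\Psi_{H+1}]=2\,\E e^{-C}$.
Thus $\Phi_1(s_1)\le2\,\E[1-e^{-C}]\le2\,\E\min\{1,C\}$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $(\cF_k)$ be a filtration, let $\E_k=\E[\,\cdot\mid\cF_k]$, and let $X_k\in[0,1]$ be $\cF_{k+1}$-measurable.
With probability at least $1-e^{-\iota/2}$,
\[
\sum_{k=1}^K\E_kX_k\le2\sum_{k=1}^KX_k+\iota .
\]
\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_ke^{-X_k}\le e^{-\E_kX_k/2}$.
So $\exp\big(\sum_k(\E_kX_k/2-X_k)\big)$ has mean at most $1$.
Apply Markov's inequality.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\paragraph{Summary of notations.}
Let $\cF_k$ be generated by the first $k-1$ episodes, $s_1^k$ and $\pi^k$, and let $\E_k=\E[\,\cdot\mid\cF_k]$.
Define
\begin{align*}
v_h^k(s,a)&=\sigma_R(s,a)^2+\min\big\{\sigma(P_{s,a},V^\star_{h+1})^2,\ \sigma(P_{s,a},V^{\pi^k}_{h+1})^2\big\},\\
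c_h^k(s,a)&=15\,\eps^k(s,a)\sqrt{v_h^k(s,a)}+320\,\Gamma\,\eps^k(s,a)^2,
\end{align*}
and their sums along episode $k$,
\[
Z_k=\sum_{h=1}^Hv_h^k(s_h^k,a_h^k),\qquad C_k=\sum_{h=1}^Hc_h^k(s_h^k,a_h^k).
\]
Directly from the definitions in Section~\ref{sec:var},
\begin{equation}\label{eq:Z}
\sum_kZ_k\le\Var_K^\Sigma
\qquad\text{and}\qquad
\sum_k\E_kZ_k\le W:=\sum_k\Var_1^{\pi^k}(s_1^k)\le\Var^\star K .
\end{equation}
Call episode $k$ \emph{good} if the following hold for each $(s,a)$ with $n^k(s,a)\ge1$, where $\eps=\eps^k(s,a)$:
\begin{itemize}
\item[(a)] $\wh R^k_{s,a}$ is an $\eps$-accurate estimate of $R_{s,a}$ on the identity map of $[0,1]$;
\item[(b)] $\wh P^k_{s,a}$ is an $\eps$-accurate estimate of $P_{s,a}$ on $V^\star_{h+1}$, for every $h\in[H]$;
\item[(c)] $\wh P^k_{s,a}$ is a $\sqrt\Gamma\eps$-accurate estimate of $P_{s,a}$ on every $f:\cS\to[0,1]$.
\end{itemize}
Goodness is determined by $\cF_k$.
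We use $\iota\ge1$ and $\Gamma\ge1$ throughout.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:good} and~\ref{lem:episode} below, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:start}
\Regret(K)\le6\sum_k\E_k\min\{1,C_k\}.
\end{equation}
We bound the right side without any reference to goodness.

\emph{Counting.}
For each $k\le K$ and each pair $(s,a)$,
\begin{equation}\label{eq:stale}
1+N^k\le4\max\{n^k,1\}.
\end{equation}
This is clear if $N^k=0$.
Otherwise $1\le N^k<KH$, so $1\in\cL$ and $n^k\ge1$.
If $2n^k\in\cL$ then $N^k<2n^k$, and if not then $N^k<KH<4n^k$.

Let $u_k=\sum_h1/(1+N^k(s_h^k,a_h^k))$ and $U_k=\min\{1,u_k\}$.
Then
\[
1+u_k=1+\sum_{s,a}\frac{N^{k+1}(s,a)-N^k(s,a)}{1+N^k(s,a)}\le\prod_{s,a}\frac{1+N^{k+1}(s,a)}{1+N^k(s,a)} .
\]
Since $U_k\le2\ln(1+u_k)$, telescoping gives
\begin{equation}\label{eq:count}
\sum_kU_k\le2SA\ln(1+KH)\le SA\iota .
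\end{equation}

\emph{Summing over episodes.}
By \eqref{eq:stale} and Cauchy--Schwarz, $C_k\le30\sqrt{\iota u_kZ_k}+1280\,\Gamma\iota u_k$.
With $Y_k=\min\{1,\sqrt{\iota U_kZ_k}\}$, it follows that
\begin{equation}\label{eq:YU}
\min\{1,C_k\}\le30\,Y_k+1280\,\Gamma\iota\,U_k .
\end{equation}
Indeed, the right side is at least $1$ if $U_k=1$ or $Y_k=1$, and otherwise it equals the bound on $C_k$.

Apply Lemma~\ref{lem:mart} to $(U_k)$ and to $(Y_k)$, and then use \eqref{eq:count}, Cauchy--Schwarz and \eqref{eq:Z}.
Except with probability $2e^{-\iota/2}\le2\delta/3$,
\begin{align*}
\sum_k\E_kU_k&\le2SA\iota+\iota\le3SA\iota,\\
\sum_k\E_kY_k&\le2\Big(\iota\sum_kU_k\sum_kZ_k\Big)^{1/2}+\iota\le2\iota\sqrt{SA\,\Var_K^\Sigma}+\iota .
\end{align*}
On the same event, Cauchy--Schwarz, first under $\E_k$ and then over $k$, gives
\[
\sum_k\E_kY_k\le\Big(\iota\sum_k\E_kU_k\sum_k\E_kZ_k\Big)^{1/2}\le\iota\sqrt{3SA\,W}.
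\]
Substitute these bounds and \eqref{eq:YU} into \eqref{eq:start}.
With probability at least $1-\delta$,
\[
\Regret(K)\le360\,\iota\sqrt{SA\min\{\Var_K^\Sigma,W\}}+180\,\iota+23040\,\Gamma SA\iota^2 .
\]
Since $W\le\Var^\star K$, both claims follow.
\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta/3$, every episode is good.
\end{lemma}

\begin{proof}
We may draw $KH$ i.i.d.\ outcomes for each pair $(s,a)$ in advance, and reveal the $i$-th at the $i$-th visit.
For each $(s,a)$ and $n\in[KH]$, apply Lemma~\ref{lem:bern} to the first $n$ outcomes and to the following functions:
the centered function $g$ and its square, for each of the $H+1$ functions in (a) and (b), and the indicator of each next state.
These are $2H+2+S\le5HS$ functions, so the total failure probability is at most $10H^2S^2AKe^{-\iota/2}\le\delta/3$.

Suppose none fails.
Then (a) and (b) hold, because $\sigma(p,g^2)^2\le pg^4\le pg^2=\sigma(p,f)^2$.
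For (c), write $P=P_{s,a}$ and $\wh P=\wh P^k_{s,a}$, and take any $f:\cS\to[0,1]$.
Let $g=f-Pf$ and $w\in\{g,g^2\}$, so that $|w|\le|g|\le1$.
As $\wh P$ vanishes off the support of $P$, the bounds for indicators and Cauchy--Schwarz give
\[
|(\wh P-P)w|\le\sum_{s':P(s')>0}\big(\eps\sqrt{P(s')}+\eps^2\big)|g(s')|\le\sqrt\Gamma\eps\,\sigma(P,f)+\Gamma\eps^2 .\qedhere
\]
\end{proof}

The last two lemmas concern one good episode, so we drop the superscript $k$.
Once $(s,a)$ is fixed we drop it too, and write
\[
\sigma(f)=\sigma(P,f),\qquad\wh\sigma(f)=\sigma(\wh P,f),\qquad\gamma=\sqrt\Gamma\eps\ge\eps .
\]
The two gaps are $\Delta_h=V_h-V_h^\star$ and $D_h=V_h-V_h^\pi$.
\emph{A value function or gap written without a time index has index $h+1$.}

\begin{lemma}\label{lem:step}
In a good episode, for all $(h,s,a)$,
\[
Q_h^\star(s,a)\le Q_h(s,a)\le r+PV+\beta,
\quad\text{where}\quad
\beta=3\eps\sigma_R+5\eps\sigma(V^\star)+5\gamma\sigma(\Delta)+34\gamma^2 .
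\]
\end{lemma}

\begin{proof}
If $n=0$, then $\eps\ge1$, so $Q_h(s,a)=1\le\beta$ and both inequalities hold.
Let $n\ge1$.
By backward induction from $\Delta_{H+1}=0$, we may assume $0\le\Delta\le1$.
Then
\[
\eps\wh\sigma(V^\star)\le\eps\wh\sigma(V)+\eps\sqrt{\wh P\Delta}\le\eps\wh\sigma(V)+\wh P\Delta+\eps^2 .
\]
Using \eqref{eq:low} with (a) and (b), and then this inequality,
\[
Q_h^\star(s,a)\le\wh r+\wh PV^\star+\eps\wh\sigma_R+\eps\wh\sigma(V^\star)+8\eps^2
\le\wh r+\wh PV+\eps\wh\sigma_R+\eps\wh\sigma(V)+9\eps^2 .
\]
The right side is at most $\wh r+\wh PV+b_h$, and $Q_h^\star\le1$.
Hence $Q_h^\star\le Q_h\le1$, which continues the induction.

For the upper bound, split $V=V^\star+\Delta$ and use \eqref{eq:up} with (a), (b) and (c):
\begin{align*}
Q_h(s,a)-r-PV
&\le\big[\wh r-r+2\eps\wh\sigma_R\big]+\big[(\wh P-P)V^\star+4\eps\wh\sigma(V^\star)\big]\\
&\qquad+\big[(\wh P-P)\Delta+4\gamma\wh\sigma(\Delta)\big]+21\eps^2\\
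&\le3\big(\eps\sigma_R+\eps^2\big)+5\big(\eps\sigma(V^\star)+\eps^2\big)+5\big(\gamma\sigma(\Delta)+\gamma^2\big)+21\eps^2\le\beta .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:episode}
If episode $k$ is good, then $V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\le6\,\E_k\min\{1,C_k\}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step} gives $0\le\Delta_h\le D_h\le1$.
So the potential
\[
\Phi_h=\tfrac13\big(D_h+D_h^2+\Delta_h^2\big)
\]
takes values in $[0,1]$, and $\Phi_{H+1}=0$.
Fix $h$ and $s$, and let $a=\pi_h(s)$.
Then
\[
V_h(s)=Q_h(s,a)\le r+PV+\beta,\qquad V_h^\pi(s)=r+PV^\pi,\qquad V_h^\star(s)\ge r+PV^\star .
\]
Therefore each gap $X\in\{D,\Delta\}$ satisfies $X_h(s)-PX\le\beta$.
Multiply by $X_h(s)+PX\in[0,2]$, and use $\beta\ge0$ and $(PX)^2=PX^2-\sigma(X)^2$, to get
\[
X_h(s)^2-PX^2\le2\beta-\sigma(X)^2 .
\]
Adding the inequalities for $D$, $D^2$ and $\Delta^2$, with $x=\sigma(\Delta)$ and $y=\sigma(D)$,
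\[
3\big(\Phi_h(s)-P\Phi_{h+1}\big)\le5\beta-x^2-y^2 .
\]
Let $v=v_h(s,a)$.
Since $V^\star=V^\pi+D-\Delta$, we have $\sigma(V^\star)\le\sqrt v+x+y$, whichever term attains the minimum in $v$.
Also $\sigma_R\le\sqrt v$.
So $\beta\le8\eps\sqrt v+10\gamma x+5\gamma y+34\gamma^2$, and completing the squares gives
\begin{align*}
3\big(\Phi_h(s)-P\Phi_{h+1}\big)
&\le40\eps\sqrt v+(50\gamma x-x^2)+(25\gamma y-y^2)+170\gamma^2\\
&\le40\eps\sqrt v+(625+157+170)\gamma^2\le3c_h(s,a).
\end{align*}
Given $\cF_k$, the functions $\Phi_h$ and $c_h(\cdot,\pi_h(\cdot))$ are fixed, and the states of episode $k$ form a Markov chain with transitions $P_{s,\pi_h(s)}$.
Lemma~\ref{lem:clip} now yields
\[
V_1^\star(s_1^k)-V_1^\pi(s_1^k)\le D_1(s_1^k)\le3\Phi_1(s_1^k)\le6\,\E_k\min\{1,C_k\}.\qedhere
\]
\end{proof}

\end{document}
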